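# The storage needed to recover quadratic termination

Claude

*Autonomous unpublished manuscript*

The variance algorithm stores an $N\times N$ matrix and, when its safeguards are inactive, finds the exact minimum about $N$ evaluations after entering a quadratic region. We ask how much storage this independence of the past requires, in exact arithmetic. Suppose that a deterministic method stores $M$ vectors, forms only linear combinations of them and the new gradient, and reaches the minimum of a strictly convex quadratic within $N+k$ evaluations after any past. A proof is given that $N<200(M+1)^3(k+M+1)$. Two algorithms complement this bound. A deterministic one attains $k=O(N/\sqrt M)$, and a randomized one attains $k=5$ with seven vectors, with probability one for each quadratic fixed in advance.

## 1. Introduction

Davidon (1968) showed that his variance algorithm minimizes a quadratic in $N$ variables with $N+2$ gradient evaluations, provided that the required changes of the variance estimate stay within prescribed bounds. He stressed that the argument applies afresh whenever a quadratic region is entered. He contrasted this with the conjugate gradient algorithm (Hestenes and Stiefel, 1952), whose termination can be destroyed by one non-quadratic iteration. The first algorithm stores a matrix and the second a few vectors. This paper asks whether any method can combine the two advantages.

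Evaluations are numbered $t=0,1,2,\dots$. At time $t$ a method chooses $x_t\in\mathbb R^N$ and receives an *answer*, consisting of a function value and a gradient $g_t$. A method which has stopped is regarded as repeating its last point. All arithmetic is exact.

DEFINITION: An *$M$-vector method* is one for which there are subspaces $V_t$, of dimension at most $M$, with
$$x_t\in V_t,\qquad V_{t+1}\subseteq V_t+\operatorname{span}(g_t).$$
It is *deterministic* if $x_t$ and $V_t$ are functions of the earlier answers.

These functions are arbitrary. They may be discontinuous, and may depend on $N$ and on the entire past. The definition includes the conjugate gradient methods with any restart test. It also includes limited-memory variable metric methods with a scalar initial matrix (Nocedal, 1980). Evaluations made in line searches are counted.

DEFINITION: A method *recovers in $T$ evaluations* if the following holds for every $i$, every list of answers before time $i$, and every strictly convex quadratic $q$. When $q$ supplies the answers from time $i$ on, one of $x_i,\dots,x_{i+T-1}$ is the minimizer of $q$.

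The method is not told $i$. If the points $x_0,\dots,x_{i+T-1}$ are distinct, all their answers belong to one smooth function, equal to $q$ outside arbitrarily small balls about the first $i$ points.

There are two familiar ways to recover.

- Conjugate gradients, with Hessian products formed from gradient differences and a restart after every $N$ products, recover in $2N+2$ evaluations with a few vectors.
- With full storage, $N+2$ evaluations suffice without Davidon's proviso, by a variant of the secant method (Wolfe, 1959). Take the longest final run of answers which fits one strictly convex quadratic. If an affine combination of its gradients vanishes, evaluate at the same combination of its points. Otherwise evaluate off their affine hull. After time $i$, each new point is then either the minimizer or affinely independent of those since time $i$.

Our main result, Theorem 9, is that a deterministic $M$-vector method can recover in $N+k$ evaluations only if
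$$N<200\,(M+1)^3\,(k+M+1).$$
For such methods, recovery in $N+O(1)$ evaluations therefore needs at least a constant times $N^{1/4}$ vectors. Any fixed number of vectors costs a fixed fraction of $N$ extra evaluations. Theorem 1 shows that this fraction tends to zero as $M$ grows. Theorem 2 shows that the assumption of determinism cannot be dropped.

Earlier work on recovery concerns particular algorithms. Crowder and Wolfe (1972) and Powell (1976) showed that wrongly started conjugate gradients can converge only linearly. Beale (1972) restored conjugacy after a chosen restart by keeping an extra term, and Powell (1977) proposed tests for when to restart. Karimi and Vavasis (2012) detect and correct loss of independence, and Sao and Vuduc (2013) restore convergence from a corrupted state. The limited-memory termination theorems of Kolda, O'Leary and Nazareth (1998) and of Ansari-Önnestam and Forsgren (2024) assume that the function is quadratic from the start.

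The closest impossibility theorem in spirit is that of Faber and Manteuffel (1984) on short recurrences. It concerns one fixed matrix, and gives no obstruction when that matrix is symmetric. The storage bounds of Marsden *et al.* (2022) and of Blanchard, Zhang and Jaillet (2023) concern non-smooth convex functions. Those of Kuruzov, Dorofeev and Gasnikov (2026) concern linear rates, for memories whose weights are fixed in advance. We know of no earlier bound on the storage needed for recovery. The device of choosing the function as the computation proceeds is standard (Nemirovsky and Yudin, 1983).

## 2. The algorithms

The notation of this section is not used later.

### A deterministic algorithm

This combines polynomial extrapolation (Cabay and Jackson, 1976), the use of a scalar sequence to find the polynomial (Wiedemann, 1986), and the polynomial evaluation scheme of Paterson and Stockmeyer (1973).

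Choose a point $p_0$ and an integer $s$ with $1\le s\le\sqrt N$. Put $\ell=\lceil N/s^2\rceil$ and $h=s\ell$. For $n=0,1,\dots$ the steps are:

(1) Evaluate the gradient $f_n$ at $p_n$. Record $\mu_{2n}=f_n\cdot f_n$ and, if $n>0$, $\mu_{2n-1}=f_{n-1}\cdot f_n$. Keep the last $2N+1$ of these numbers. Keep the vectors $f_j$ with $n-N\le j<n$ and $j$ divisible by $\ell$.

(2) If $a=n-N$ is a non-negative multiple of $h$, seek $c_0,\dots,c_N$ with
$$\sum_j c_j=1,\qquad \sum_j\mu_{2a+l+j}\,c_j=0\quad(0\le l\le N).$$
If they exist, put $d_j=c_0+\dots+c_j$ and
$$u_l=\sum_{\nu\ge0,\ \nu\ell+l<N}d_{\nu\ell+l}\,f_{a+\nu\ell}\qquad(0\le l<\ell).$$
Start with $v=u_{\ell-1}$. For $l=\ell-2,\dots,0$, evaluate the gradient $g$ at $p_n+v$ and replace $v$ by $v-(g-f_n)+u_l$. Finally evaluate at $p_n+v$.

(3) Put $p_{n+1}=p_n-f_n$.

THEOREM 1. This is a deterministic $(s^2+3)$-vector method, keeping $O(N)$ further numbers between evaluations. It recovers in at most $N+7N/s$ evaluations.

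PROOF: The stored vectors are $p_n$, $f_n$, $v$ and at most $s^2$ earlier gradients. Let $A$ be the Hessian of $q$, and $G=I-A$. Let $n_0$ be the first index for which step (1) occurs at or after time $i$, and let $a$ be the least multiple of $h$ with $a\ge n_0$.

Then $f_{a+j}=G^jf_a$, so $\mu_{2a+l+j}=f_{a+l}\cdot f_{a+j}$. The equations in step (2) thus say that $\sum c_j=1$ and $\sum c_jf_{a+j}=0$. They are soluble by the Cayley–Hamilton theorem, because $\det(I-G)\ne0$. For $n=a+N$, the minimizer is
$$\sum_j c_jp_{a+j}=p_n+\sum_{j<N}d_jf_{a+j}=p_n+\sum_{l<\ell}G^lu_l,$$
which is the last point of step (2).

From time $i$ until then, step (1) occurs at most $N+h$ times. Step (2) is active at most $N/h+2$ times, with at most $\ell$ evaluations each time. Since $\ell\le2N/s^2$, the total is at most $N+7N/s$. *QED.*

### A randomized algorithm

This is the conjugate gradient algorithm with a random check sum $(u,v)$, in the manner of Freivalds (1977). The check sum is also added to each step, which forces a hidden error to show itself promptly.

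Let $x$ and $g$ be the latest point and gradient. To *restart* is to put $z=x$, $f=g$, $p=-g$ and $u=v=0$. The first evaluation is followed by a restart. Random numbers are independent and uniform on $[1,2]$. The steps of an iteration are:

(1) If $f=0$, or step (4) has been done $N$ times since the last restart, evaluate at $z$, restart there, and end the iteration.

(2) Draw $\eta$ and $\theta$. Evaluate the gradient $g^*$ at $x^*=x+\eta p+\theta u$. Put $y=(g^*-g-\theta v)/\eta$.

(3) If $(g^*-g)\cdot u\ne(x^*-x)\cdot v$, or if $p\cdot y\le0$, restart at $x^*$ and end the iteration.

(4) Draw $\rho$. With $\alpha=f\cdot f/p\cdot y$, put
$$u^+=u+\rho p,\quad v^+=v+\rho y,\quad x^+=x^*,\quad g^+=g^*,$$
$$z^+=z+\alpha p,\quad f^+=f+\alpha y,\quad p^+=-f^++\frac{f^+\cdot f^+}{f\cdot f}\,p .$$

THEOREM 2. Fix $i$ and a strictly convex quadratic $q$ which supplies the answers from time $i$ on. Let each earlier answer be any measurable function of the random numbers drawn before it. With probability one, this seven-vector method has the minimizer of $q$ among $x_i,\dots,x_{i+N+4}$.

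PROOF: Let $A$ be the Hessian of $q$, and $\delta=Au-v$. Step (4) gives $\delta^+=\delta+\rho(Ap-y)$, and $\rho$ is drawn last. Almost surely, therefore, $\delta=0$ only when $y=Ap$ has held in every iteration since the last restart. Consider the state after evaluation $i$, when $g$ is a true gradient of $q$.

Suppose that $\delta=0$. Every iteration since the restart then had $g^*-g=A(x^*-x)$, so the gradient at the restart was also true. The current cycle is an exact conjugate gradient run. It passes the tests, and evaluates at the minimizer at most $N+1$ evaluations after its restart.

Suppose that $\delta\ne0$. Until the next restart,
$$y=Ap+(\theta/\eta)\delta,\qquad \delta^+=(1-\rho\theta/\eta)\delta,$$
so almost surely $\delta$ continues to span the same line. The first test is passed only if $\delta\cdot(\eta p+\theta u)=0$. This has probability zero unless $\delta\cdot p=0$.

If three iterations pass without a restart, their three directions $p$ are thus almost surely orthogonal to $\delta$. By step (4), they span a space containing the vector $y$ of the middle iteration. But $\delta\cdot y=\delta\cdot Ap+(\theta/\eta)\,\delta\cdot\delta$ is almost surely non-zero. So a restart occurs by evaluation $i+3$, and $N+1$ more evaluations suffice. *QED.*

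A fixed function agrees on open sets with only countably many quadratics. The theorem therefore applies, almost surely, to all its strictly convex quadratic regions and all times of entry at once, as long as the points stay in the region.

## 3. Analysis of an arbitrary method

Fix a deterministic $M$-vector method with $M\ge1$, a vector $b\ne0$, and a non-empty open set $\Omega$ of symmetric positive definite matrices. Every answer will come from a function
$$q_A(x)=\tfrac12x\cdot Ax-b\cdot x,\qquad A\in\Omega .$$
It is determined by $x_t$ and $y_t=g_t+b=Ax_t$. Adjoin $b$ to each $V_t$ and put $m=M+1$. Then
$$b,\,x_t\in V_t,\qquad \dim V_t\le m,\qquad V_{t+1}\subseteq V_t+\operatorname{span}(y_t).$$

A *window* $[i,t)$ is a run of evaluations $i\le\tau<t$ whose answers all agree with one $q_A$. Leaving $i$ implicit, define
$$S_t=\operatorname{span}\{x_\tau\},\quad Y_t=\operatorname{span}\{y_\tau\},\quad U_t=S_t^\perp,\quad P_t=V_i+Y_t,$$
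where $\tau$ ranges over the window. The space $P_t$ contains $S_t$ and $V_t$, and $\dim P_t\le\dim S_t+m$. The window is *unsolved* if $b\notin Y_t$. In that case none of its points is the minimizer $A^{-1}b$.

Let $\mathcal A_t$ be the set of $A\in\Omega$ which agree with the window. It is an open subset of an affine space. With $A$, it contains $A+\varepsilon ww^T$ for $w\in U_t$ and small $\varepsilon$.

For $A\in\mathcal A_t$ and a subspace $B$, put
$$K_j(B)=B+AB+\dots+A^jB .$$
The increments of $\dim K_j(B)$ do not increase with $j$. By the symmetry of $A$, the first increment is the same for $B$ and $B^\perp$. It is at most $m$ for $S_t$, and hence for $U_t$.

It is also at most $m$ for $Z=V_{t_1}+AQ$, where $Q$ is spanned by the points of a part $[t_1,t)$ of the window. Indeed, $Q$ is a subspace of $Z$ of codimension at most $m$, and $AQ\subseteq Z$. Thus
$$\dim K_j(B)\le\dim B+jm\qquad\text{for }B=S_t,\ U_t,\ Z. \tag{1}$$

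Define
$$X_j(t)=\{x: x,Ax,\dots,A^jx\in S_t\}=K_j(U_t)^\perp,$$
$$R_j[i,t)=\dim S_t-\dim X_j(t).$$
The space $X_j(t)$ grows with $t$. It is determined by the answers, and so are the vectors $A^lx$ for $x\in X_j(t)$ and $l\le j+1$. Moreover
$$0\le R_j\le jm,\qquad R_{j+1}\le R_j+m. \tag{2}$$

The number $R_j$ measures how far the span of the window is from being invariant. We shall show that a method which recovers quickly can be driven from one window to another with larger $R_j$, without end. Informally, each change of quadratic obliges it to carry one more term of Beale's kind, and it never has time to discard one.

Call step $t$ *idle* if $x_t\in S_t$, *fresh* if $y_t\notin P_t$, and *closing* if it is neither. An idle step changes none of $S_t$, $Y_t$, $P_t$, $X_j(t)$.

THEOREM 3. Let $j\ge1$. At a fresh step, $X_j(t+1)\subseteq X_{j-1}(t)$, and one of the following holds.

- The step is *$j$-short*: $X_j(t+1)=X_j(t)$.
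- The step is *$j$-long*: $X_j(t+1)=X_j(t)+\operatorname{span}(x')$, where $x'\in X_{j-1}(t)$ and $A^jx'\in x_t+S_t$.

A window contains at most $2jm$ steps which are $j$-short.

PROOF: Let $x\in X_j(t+1)$, and suppose that $A^lx=cx_t+\sigma$ with $l<j$, $c\ne0$ and $\sigma\in S_t$. Then $cy_t+A\sigma\in S_{t+1}\subseteq P_t$, contrary to freshness. Hence $x\in X_{j-1}(t)$. The two cases are distinguished by whether $A^jx$ can lie outside $S_t$.

The difference $\dim P_t-\dim S_t$ falls by one at a closing step and is otherwise constant. So there are at most $m$ closing steps. At each of them $\dim X_j$ rises by at most $j+1$, so $R_j$ falls by at most $j$. A short step raises $R_j$ by one, and long and idle steps leave it unchanged. The count follows from (2). *QED.*

We next choose answers which avoid all algebraic coincidences. Let $F_t$ be the countable field generated by the coordinates of $b$, of $x_0,\dots,x_t$, of $y_0,\dots,y_{t-1}$, and of chosen bases of $V_0,\dots,V_t$.

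A vector is *known at time $t$* if its coordinates lie in $F_t$. A subspace is known if it has a known basis. The spaces $S_t$, $Y_t$, $P_t$ and $X_j(t)$ are known at time $t$. The vector $x'$ of Theorem 3 may be taken to be known, since it solves linear equations over $F_t$.

Call $A\in\mathcal A_t$ *generic at time $t$* if every polynomial in the matrix entries, with coefficients in $F_t$, which vanishes at $A$ vanishes throughout $\mathcal A_t$. This has two consequences.

(A) A matrix of such polynomials attains at $A$ its greatest rank on $\mathcal A_t$.

(B) If $u$ is known at time $t$, and neither $u$ nor $x_t$ lies in $S_t$, then $u\cdot Ax_t\notin F_t$.

For (B), take $w\in U_t$ orthogonal to neither vector. Adding $\varepsilon ww^T$ to $A$ shows that $u\cdot Ax_t$ is not constant on $\mathcal A_t$.

THEOREM 4. Given a window $[i,t_0)$, there is an $A\in\mathcal A_{t_0}$ with the following property. If $q_A$ supplies the subsequent answers, then $A$ is generic at every time from $t_0$ to any final time prescribed beforehand. In such a *generic continuation*:

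(a) a step with $\dim U_t\ge2$ leaves an unsolved window unsolved;

(b) a step with $\dim U_t>m$ is idle or fresh.

PROOF: Almost every member of $\mathcal A_{t_0}$ is generic at time $t_0$, since there are only countably many polynomials to avoid.

Suppose that $A$ is generic at times $t_0,\dots,t$, and use it to answer step $t$. For $t_0\le\tau\le t+1$, consider the polynomials over $F_\tau$ which do not vanish throughout $\mathcal A_\tau$. Those with $\tau\le t$ are non-zero at $A\in\mathcal A_{t+1}$. So none of the polynomials vanishes throughout $\mathcal A_{t+1}$, and almost every member of $\mathcal A_{t+1}$ avoids them all. Replacing $A$ by such a member changes no answer already given. This completes the induction.

Let $B$ be a known proper subspace containing $Y_t$, and take a known $u\ne0$ orthogonal to $B$. Then $u\notin S_t$, since otherwise $u\cdot Au=0$. By (B), a step which is not idle has $y_t\notin B$. Take $B=Y_t+\operatorname{span}(b)$ for (a), and $B=P_t$ for (b). *QED.*

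The final time will always be taken beyond all the times used.

THEOREM 5. In a generic continuation, let $t_0\le t_1\le t$, and suppose that all steps in $[t_1,t)$ are idle or fresh. Let $Q$ be the span of their points, and let $B$ be a subspace known at time $t_1$. Then, for $j\ge1$,
$$\dim\big(K_j(U_t+B)+A^{j+1}Q\big)\ge\dim K_j(U_{t_1}+B).$$

PROOF: Form a matrix of inner products. Its rows correspond to a known basis of $X_j(t)$. Its columns correspond to the vectors $A^lv$, for $l\le j$ and $v$ in a known basis of $B$, and to the vectors $A^jy_\tau$, for $t_1\le\tau<t$. Its left null space represents the orthogonal complement of the space on the left of the inequality. It suffices to show that the dimension of this null space cannot increase with $t$.

Step $t$ adds the column $A^{j+1}x_t$. It adds a row only if it is $j$-long, and that row is $x'$. Every entry other than the new corner lies in $F_t$:

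- For an old row $x$, the vectors $A^lx$ are known for $l\le j+1$.
- For the new row, the vectors $A^lx'$ are known for $l\le j$.

The corner is $x_t\cdot Ax_t$ plus an element of $F_t$, so by (B) it lies outside $F_t$. Bordering a largest non-singular submatrix of the old matrix with the new row and column therefore gives a non-singular matrix. Thus the rank rises whenever a row is added. *QED.*

## 4. Recovery

Suppose now that the method recovers in $N+k$ evaluations, where $k\ge0$ is an integer. Put
$$D=k+m,\quad e=3mD,\quad r=16m^2D,\quad E=r+m,\quad L=5Em .$$

An unsolved window has length less than $N+k$. Furthermore,
$$\text{an unsolved window has at most }k\text{ idle steps.} \tag{3}$$
If it had more, we could continue it generically to length $N+k$. Each added step would start with $\dim S_t\le N-2$, so by Theorem 4(a) the window would remain unsolved, which is impossible.

In Theorems 6 to 8, $[i,t_0)$ is an unsolved window and $A$ gives a generic continuation of it.

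THEOREM 6. If $t_1\ge t_0$ and $\dim U_{t_1}\ge em+2$, then $K_e(V_{t_1})$ contains a non-zero vector orthogonal to $P_{t_1}$.

PROOF: Write $V=V_{t_1}$ and $z=A^{-1}b$. We first show that
$$z\notin K_{e-1}(V). \tag{4}$$
Consider an auxiliary method which agrees with the given one before time $t_1$. From then on it evaluates at $v,Av,\dots,A^{e-1}v$, for each $v$ in the chosen basis of $V$, obtaining each power from the preceding answer. This takes at most $em$ steps.

Theorem 4 does not assume recovery, so it applies to the auxiliary method. By part (a), it gives a matrix, generic at time $t_1$, for which $b$ is outside the span of the vectors $A^lv$ with $1\le l\le e$. By (A), the rank of these vectors, with or without $b$, is the same for that matrix as for ours. This proves (4).

Let $t_2$ be the first time at which $\dim U_{t_2}=m$. It exists because the window stays unsolved until then. Let $Q$ be spanned by the points of $[t_1,t_2)$, and put
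$$Z=V+AQ,\qquad H=K_{D-1}(Z+U_{t_2}).$$
By (3), $t_2-t_1\le\dim U_{t_1}-m+k$. Hence (1) gives
$$\dim H\le\dim V+\dim U_{t_1}+k+2(D-1)m. \tag{5}$$

At time $t_2$ at most $D$ of the allowed evaluations remain. So for every $A'\in\mathcal A_{t_2}$, recovery implies
$$A'^{-1}b\in Z+A'Z+\dots+A'^{\,D-1}Z .$$
For $A'=A+\varepsilon ww^T$ with $w\in U_{t_2}$, this space lies in $H$. In particular $z\in H$.

If $w\cdot z\ne0$ and $\varepsilon>0$, then $A'^{-1}b-z$ is a non-zero multiple of $A^{-1}w$. Such vectors $w$ span $U_{t_2}$, because $z\notin S_{t_2}$. Therefore $A^{-1}U_{t_2}\subseteq H$. Since $A^{-1}Z=A^{-1}V+Q$ and $Q\subseteq Z$, we obtain
$$A^{-1}H\subseteq H+A^{-1}V. \tag{6}$$

Put $K_j^-(B)=B+A^{-1}B+\dots+A^{-j}B$. This equals $A^{-j}K_j(B)$, so it has the dimension of $K_j(B)$. By (6), the natural map
$$K_j^-(V)/K_{j-1}^-(V)\longrightarrow K_j^-(H)/K_{j-1}^-(H)$$
is onto. For $1\le j\le e$, the class of $A^{-j}b$ is non-zero on the left, by (4). It is zero on the right, since $z\in H$. Summing over $j$ gives
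$$\dim K_e(H)\le\dim H+\dim K_e(V)-\dim V-e. \tag{7}$$

Theorem 5, with $B=V$, gives
$$\dim\big(U_{t_1}+K_e(V)\big)\le\dim\big(K_e(U_{t_2}+V)+A^{e+1}Q\big)\le\dim K_e(H).$$
Together with (5) and (7), this yields
$$\dim\big(U_{t_1}\cap K_e(V)\big)\ge e-k-2(D-1)m>m .$$
On $U_{t_1}$, orthogonality to $P_{t_1}$ imposes at most $m$ conditions. *QED.*

The next theorem says that the method must keep its future orthogonal to its past, except in a few directions. Write $\operatorname{rk}(B,C)$ for the rank of the inner product between subspaces $B$ and $C$. Let $Q_t$ be the span of the points of $[t_0,t)$.

THEOREM 7. If $t\ge t_0$ and $\dim U_t\ge em+2$, then $\operatorname{rk}(S_{t_0},\,Q_t+AQ_t)\le r$.

PROOF: Let $Z=V_{t_0}+AQ_t$, which contains $Q_t+AQ_t$. Fix $\tau$ with $t_0\le\tau<t$. For $v_0,\dots,v_e\in V_\tau$, define
$$h_{e+1}=0,\qquad h_l=Ah_{l+1}+v_l\quad(l=e,\dots,0).$$
By Theorem 6, the $v_l$ can be chosen so that $h_0$ is non-zero and orthogonal to $P_\tau$. Let $d$ be the largest index with $h_d\notin S_\tau$. Then $h_d\in P_\tau$, so $d\ge1$. We retain only the properties
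$$h_e,\dots,h_{d+1}\in S_\tau,\qquad h_0\perp X_{d-1}(\tau),\qquad h_d\notin S_\tau. \tag{8}$$

The first property is a system of linear equations over $F_\tau$ in the $v_l$. On its solutions, $h_d$ is a linear function of the $v_l$ over $F_\tau$. The second property is also linear over $F_\tau$, because
$$x\cdot h_0=A^dx\cdot h_d+\sum_{l<d}A^lx\cdot v_l .$$
We may therefore choose the $v_l$ again, satisfying (8), so that they and $h_d$ are known at time $\tau$.

Put $c_\tau=A^{e-d}h_0$. This vector lies in $K_{2e}(Z)$ and is orthogonal to $X_{e-1}(\tau)$. In particular it lies in $X_{e-1}(t_0)^\perp=K_{e-1}(U_{t_0})$.

Suppose that step $\tau$ is $(e-1)$-long, and let $x'_\tau$ be its vector from Theorem 3. Then $x'_\tau\cdot c_\tau$ is $h_d\cdot Ax_\tau$ plus an element of $F_\tau$, so it is non-zero by (B). For $\tau'>\tau$ we have $x'_\tau\in X_{e-1}(\tau')$, and so $x'_\tau\cdot c_{\tau'}=0$. The vectors $c_\tau$ belonging to these long steps are thus linearly independent.

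By Theorems 3 and 4(b), and by (3), there are at least $t-t_0-k-2(e-1)m$ of them. By (1), $U_{t_0}$ has codimension at most $(e-1)m$ in $K_{e-1}(U_{t_0})$. Hence
$$\dim\big(K_{2e}(Z)\cap U_{t_0}\big)\ge t-t_0-k-3(e-1)m .$$
Again by (1), $\dim K_{2e}(Z)\le t-t_0+m+2em$. The difference of these dimensions is $\operatorname{rk}(S_{t_0},K_{2e}(Z))$, and it is at most $k+5em\le r$. *QED.*

THEOREM 8. If $N\ge200m^3D$ and $t_0-i\le L$, then $J=[t_0,t_0+L)$ is an unsolved window, and
$$R_E[t_0,t_0+L)>R_E[i,t_0).$$

PROOF: Put $t=t_0+L$ and $R=R_E[i,t_0)$. Since $L\le85m^3D$, we have $\dim U_t\ge N-2L\ge em+2$. So Theorem 7 applies, and both $[i,t)$ and $J$ are unsolved.

Let $X'_j(\tau)$ be defined like $X_j(\tau)$, with $Q_\tau$ in place of $S_\tau$. All but at most $k$ steps of $J$ are fresh for the window starting at $i$. Below, "fresh" refers to these steps. They are also fresh for the window starting at $t_0$, because $V_{t_0}+AQ_\tau\subseteq P_\tau$.

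We first show that $J$ inherits $R$, apart from a loss of $r$. For $t_0\le\tau\le t$, define
$$C_\tau=\sum_{l=1}^{E}A^l\big(S_{t_0}\cap X_{l-1}(\tau)\big),\qquad G_\tau=A^{E+1}X'_E(\tau).$$
Both spaces are known at time $\tau$, and both grow with $\tau$. We have $C_\tau\subseteq K_E(S_{t_0})$ and $G_\tau\subseteq AQ_t$. Hence (1) and Theorem 7 give
$$\operatorname{rk}(C_\tau,G_\tau)\le r+Em. \tag{9}$$

Suppose that a fresh step $\tau$ is $E$-long for $J$. Then $G_{\tau+1}$ contains the sum of $Ax_\tau$ and a vector known at time $\tau$. By (B), this sum is not orthogonal to any known vector outside $S_\tau$. So the rank in (9) rises at this step, unless
$$C_\tau\cap G_\tau^\perp\subseteq S_\tau. \tag{10}$$

By Theorem 3, the first $3Em+r+1$ fresh steps of $J$ include at least $Em+r+1$ which are $E$-long for $J$. Thus (10) holds at one of them. Fix such a $\tau$. Since $L\ge k+3Em+r+E+2$, at least $E+1$ further fresh steps follow it in $J$.

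Let $x\in S_{t_0}$ be orthogonal to $A^{E+1}Q_\tau$. We claim that $x\in X_E(\tau)$. Certainly $x\in X_0(\tau)$. If $x\in X_{l-1}(\tau)$ with $1\le l\le E$, then $A^lx\in C_\tau$. For $v\in X'_E(\tau)$ we have $A^lv\in Q_\tau$, and so
$$A^lx\cdot A^{E+1}v=x\cdot A^{E+1}(A^lv)=0 .$$
By (10), $A^lx\in S_\tau$. Hence $x\in X_l(\tau)$, and the claim follows by induction.

By Theorem 5 with $B=0$, the vectors of $X_E(\tau)$ orthogonal to $A^{E+1}Q_\tau$ form a space of dimension at most $\dim X_E(t_0)$. The claim therefore gives
$$\operatorname{rk}(S_{t_0},A^{E+1}Q_\tau)\ge R .$$
By Theorem 7, $S^\circ=S_{t_0}\cap Q_t^\perp$ has codimension at most $r$ in $S_{t_0}$. So $\operatorname{rk}(S^\circ,A^{E+1}Q_\tau)\ge R-r$.

Write $X'=X'_{E+1}(t)$. The space $A^{E+1}X'$ lies in $Q_t$, and so is orthogonal to $S^\circ$. It follows that
$$\dim(Q_\tau+X')-\dim X'\ge R-r. \tag{11}$$

The last steps of $J$ more than repay this loss. Choose $t'\ge\tau$ so that $[t',t)$ contains exactly $E+1$ fresh steps. Applying Theorem 3 to each of them gives
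$$X'\subseteq X_{E+1}(t)\subseteq X_0(t')=S_{t'} .$$
Also $Q_\tau\subseteq S_{t'}$, whereas $Q_t+S_{t'}=S_t$ has dimension $\dim S_{t'}+E+1$. Hence
$$\dim Q_t-\dim(Q_\tau+X')\ge E+1. \tag{12}$$

Adding (11) and (12) gives $R_{E+1}[t_0,t)\ge R-r+E+1=R+m+1$. By (2), $R_E[t_0,t)\ge R+1$. *QED.*

We can now prove the main result.

THEOREM 9. If a deterministic $M$-vector method on $\mathbb R^N$ recovers in $N+k$ evaluations, where $M\ge1$ and $k\ge0$ are integers, then
$$N<200\,(M+1)^3\,(k+M+1).$$
This remains true if recovery is required only when all answers, past and future, come from functions $q_A$ with one fixed $b\ne0$ and with $A$ in one non-empty open set of positive definite matrices.

PROOF: Suppose that $N\ge200m^3D$. Begin with the empty window $[0,0)$, which is unsolved and has $R_E=0$. Continue it generically and retain the first $L$ answers. Then treat $[0,L)$ in the same way to obtain $[L,2L)$, then treat $[L,2L)$ to obtain $[2L,3L)$, and so on.

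By Theorem 8, each of these windows is unsolved and has a larger $R_E$ than its predecessor. After $Em+1$ rounds this contradicts (2). Only answers from functions $q_A$ with $A\in\Omega$ have been used. *QED.*

Thus the obstruction arises even when the Hessian varies arbitrarily little.

COROLLARY: Let $k(N,M)$ be the least $k\ge0$ for which a deterministic $M$-vector method recovers in $N+k$ evaluations. If $M\ge4$ and $N\ge400(M+1)^4$, then
$$\frac{N}{400(M+1)^3}<k(N,M)\le\frac{7N}{\lfloor\sqrt{M-3}\rfloor}.$$
Moreover, as $N\to\infty$, deterministic $M(N)$-vector methods can recover in $(1+o(1))N$ evaluations if and only if $M(N)\to\infty$.

Both statements follow from Theorems 1 and 9.

## 5. Conclusion

The contrast which Davidon drew with conjugate gradients holds for every deterministic method confined to linear combinations of a bounded number of vectors. No choice of coefficients, line search or restart test gives such a method recovery in $N+o(N)$ evaluations. With enough vectors, however, the factor of two paid by periodic restarting can be brought arbitrarily close to one. With random choices, and a quadratic fixed in advance, seven vectors give recovery in $N+5$ evaluations.

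The algorithms of Section 2 establish what is possible in exact arithmetic, and no claim is made for their numerical stability. The upper and lower bounds have the same dependence on $N$ for fixed $M\ge4$, but their powers of $M$ do not match. The questions left open include:

1. The power of $M$ in $k(N,M)$, which the corollary places between $-3$ and $-\tfrac12$.
2. Whether deterministic recovery in $N+O(1)$ evaluations needs a number of vectors proportional to $N$.
3. Whether a similar bound holds for methods which store a limited number of real numbers but are not confined to linear combinations.
4. The corresponding bounds when only an approximate minimum is required.
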